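# How Stiff Can a Calibrated Forecast Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online recalibration adjusts an initial quantile prediction until each quantile covers the label with the right frequency. Ideally the adjustment preserves the shape of the prediction. We determine what this costs when the initial shape is fixed, labels lie in $[-B,B]$, and nature is adaptive but does not see the forecaster's current random draw. If the prediction may only be translated, the narrowest shape with $K$ equally spaced quantile levels that can be calibrated has width $(\frac{\pi}{2G}+o(1))B\log K$, where $G$ is Catalan's constant. If each gap between quantiles may also change by a factor of $e^{\pm\varepsilon}$, with $\varepsilon$ smaller than every power of $1/\log K$, the optimal width is given asymptotically by an optimal stopping problem. For fixed $\varepsilon\in(0,1/4]$ it drops to order $B\varepsilon^{-1}\log\log K$. The lower bounds need only i.i.d. binary labels. The matching forecasters have calibration error $O(\sqrt{\log K/T})$ after $T$ rounds, with high probability.

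## 1 Introduction

A quantile forecast should be calibrated, and its quantiles should be in increasing order. These requirements interact: correcting each quantile separately can make neighbors collide or cross.

Anonymous (n.d.), which we call the source paper, handles this by joining neighboring quantiles with springs. Each spring is at rest when its gap equals the gap in the initial prediction. The springs keep the quantiles ordered and discourage changes of shape. However, they can be compressed arbitrarily far. The source paper's calibration bound, of order $K/\sqrt T$, assumes that the label never falls in an extremely short gap. Later methods remove this assumption by letting gaps collapse to zero (Ding et al., 2025; Liu et al., 2026).

We ask how far one can go in the opposite direction. Could the springs be replaced by rigid rods? The forecaster would then have one control, the location, with which to meet $K$ constraints.

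Rods turn out to suffice, provided that the forecaster randomizes privately and the shape is suitably chosen and wide enough. Our main contribution is the optimal width. Let $w(K,\varepsilon)$ be the least half-width, in units of $B$, of a fixed shape that can be calibrated while every gap stays within a factor $e^{\pm\varepsilon}$ of its rest length. As $K\to\infty$ we prove the following.

| Allowed strain $\varepsilon$ | $w(K,\varepsilon)$, up to a factor $1+o(1)$ |
|---|---|
| $0\le\varepsilon\le 1/K$ | $\frac{\pi}{4G}\log K\approx0.857\log K$ |
| $K^{-a}$, with $a>0$ fixed | $c(a)\log K$, with $c(a)$ given by a stopping problem |
| $\log\log K\ll\log\frac1\varepsilon\ll\log K$ | $\frac4\pi\sqrt{\log K\,\log(1/\varepsilon)}$ |
| fixed in $(0,1/4]$ | between $e^{-\varepsilon}$ and $e^{2\varepsilon}$ times $\varepsilon^{-1}\log\log K$ |

Thus no choice of spring law or controller can calibrate many quantiles while nearly preserving a fixed narrow shape. A strain of $1/K$ is asymptotically worthless, whereas any constant strain reduces the required width exponentially.

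## 2 Problem Setup and Background

Let $K\ge2$, $n=K+1$ and $\alpha_k=k/n$. In round $t$ the forecaster outputs $Z^t\in\mathbb R^K$ and nature reveals $Y^t\in[-B,B]$. Write $F_k^T=\sum_{t\le T}\mathbb I(Y^t\le Z_k^t)$. The *calibration error* is $\max_k|F_k^T/T-\alpha_k|$.

We omit features. If a point predictor with bounded residuals is available, take $Y^t$ to be its residual. Predictions may leave $[-B,B]$, as they do in the source paper's basic algorithm.

Nature is **causal** if $Y^t$ may depend on the past and on $Z^t$. Nature is **blind** if $Y^t$ and $Z^t$ are independent given the past. A blind nature may know the algorithm and all earlier predictions. In particular, every label process that ignores the forecaster is blind, however it drifts.

A *template* is a vector $z_1<\dots<z_K$, representing the shape of the initial prediction. Write $\Delta z_k=z_{k+1}-z_k$. A prediction $Z$ has *strain* at most $\varepsilon$ if
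$$e^{-\varepsilon}\le \Delta Z_k/\Delta z_k\le e^{\varepsilon},\qquad k=1,\dots,K-1 .$$
Such a prediction is strictly ordered. Strain $0$ means that $Z$ is a translate of $z$.

**Definition 1.** A template is *$\varepsilon$-calibratable* if some randomized algorithm, whose predictions all have strain at most $\varepsilon$, has calibration error tending to $0$ almost surely against every blind nature. We let $w(K,\varepsilon)$ be the infimum of $(z_K-z_1)/(2B)$ over these templates.

By scaling, we take $B=1$ in all lemmas and proofs. The next observation explains why we consider blind nature.

**Proposition 1.** *If "blind" is replaced by "causal" in Definition 1, the infimum equals $e^{-\varepsilon}(K-1)$.*

## 3 Calibration under Bounded Strain

We first reduce the online problem to one about a single label distribution. We then treat rigid rods, stiff springs and soft springs. All proofs are in Appendix A.

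### 3.1 A Calibrated Prediction Algorithm

For a distribution $\pi$ over predictions, put $e_k(\pi,y)=\Pr_{Z\sim\pi}(y\le Z_k)-\alpha_k$.

**Lemma 1.** *Suppose that for every law $\mu$ on $[-1,1]$ there is a distribution $\pi_\mu$ over predictions of strain at most $\varepsilon$ such that each $e_k(\pi_\mu,\cdot)$ is continuous on $[-1,1]$ and has $\mu$-mean zero. Then against any blind nature, for each $T$ and $\delta\in(0,1)$, Algorithm 1 has calibration error at most $C\sqrt{\log(K/\delta)/T}$ with probability at least $1-\delta$. Here $C$ is absolute. In particular, the template is $\varepsilon$-calibratable.*

> **Algorithm 1.** Set $E_1=\dots=E_K=0$. For $t=1,2,\dots$:
> 1. Set $\beta=\sqrt{2\log(2K)/t}$ and $u_k=\sinh(\beta E_k)/\sum_j\cosh(\beta E_j)$.
> 2. Choose a finite mixture $\pi_t$ of the $\pi_\mu$ with $\sum_ku_ke_k(\pi_t,y)\le1/t$ for all $y\in[-1,1]$.
> 3. Output $Z^t\sim\pi_t$, observe $Y^t$, and add $e_k(\pi_t,Y^t)$ to each $E_k$.

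Every upper bound below is proved through Lemma 1. Each therefore comes with this error rate, with no assumption on the likelihood of the labels.

### 3.2 Rigid Predictions

Let $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}\approx0.916$.

**Theorem 1.** *As $K\to\infty$, uniformly over $0\le\varepsilon\le1/K$,*
$$w(K,\varepsilon)=\Big(\frac{\pi}{4G}+o(1)\Big)\log K .$$

To see where the constant comes from, note that a random translation adds independent noise to the label. The template must therefore be close to a convolution multiple of every label law. So its Laplace transform must nearly vanish wherever the transform of some label law vanishes. Biased coins on $\{-1,1\}$ have zeros at all points of the two lines $\operatorname{Im}s=\pm\pi/2$. Harmonic measure on these lines, seen from the origin and projected to the real axis, has density
$$\kappa(x)=\frac{1}{\pi\cosh x},\qquad\text{with}\quad\int|x|\,\kappa=\frac{4G}{\pi},\quad\int x^2\kappa=\frac{\pi^2}{4}.$$

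The growth in $K$ is forced only on the extreme quantiles. The average interval size, which is the source paper's measure of sharpness, can stay bounded if we use a different template.

**Proposition 2.** *For every $K$ there is a $0$-calibratable template with $\frac1K\sum_k|z_k-z_{K+1-k}|\le CB$, where $C$ is absolute.*

### 3.3 Stiff Springs

Let $S_j=X_1+\dots+X_j$, where the steps are independent with density $\kappa$. Define
$$V(W,L)=\sup_{\tau\ge1}\ \mathbb E\big[\,W|S_\tau|-L(\tau-1)\big],\tag{1}$$
where $\tau$ ranges over stopping times with finite mean. For $L=\infty$ only $\tau=1$ is allowed.

**Theorem 2.** *Let $\varepsilon=\varepsilon_K\ge0$ and $L=\log(1/\varepsilon)$, and assume $L/\log\log K\to\infty$. Then $w(K,\varepsilon)=(1+o(1))W^*$, where $W^*$ is the unique solution of*
$$V(W^*,L)=\log K .$$
*If $L\ge\log K$, then $W^*=\frac\pi{4G}\log K$. If $L=o(\log K)$, then $W^*=(\frac4\pi+o(1))\sqrt{L\log K}$.*

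Theorem 1 is the case $L\ge\log K$. Since $V$ is homogeneous, strain $K^{-a}$ gives $W^*=c(a)\log K$, where $V(c(a),a)=1$.

The stopping problem arises because strain lets the transform avoid vanishing at $x\pm i\pi/2$. It may instead be about $\varepsilon$ times its value at $x$. The harmonic measure argument then restarts from $x$, at a cost of $L$.

### 3.4 Soft Springs

**Theorem 3.** *For fixed $\varepsilon\in(0,1/4]$,*
$$e^{-\varepsilon}\le\liminf_{K\to\infty}\frac{\varepsilon\,w(K,\varepsilon)}{\log\log K}\le\limsup_{K\to\infty}\frac{\varepsilon\,w(K,\varepsilon)}{\log\log K}\le e^{2\varepsilon}.$$

The template for the upper bound has doubly exponential tails. Its hazard rate varies so slowly that convolution with any label law changes each gap only slightly.

## 4 Related Work

Online coverage at one level is studied by Gibbs & Candès (2021) and Angelopoulos et al. (2023). Gui et al. (2026) prove sharp bounds on what enforcing it costs on i.i.d. data.

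The closest results for many ordered levels are those of Ding et al. (2025) and Liu et al. (2026). The latter obtain error $O(\sqrt{\log K/T})$. Their algorithms are deterministic, tolerate causal nature and have regret guarantees. However, they use isotonic projection, which can produce ties and hence infinite strain. We obtain the same rate with prescribed strain, including zero, against blind nature. We know of no earlier bounds on $w(K,\varepsilon)$.

Several of our tools are classical. Lemma 1 is an instance of approachability (Blackwell, 1956), which Marx et al. (2024) apply to probabilistic forecasts. Fourier zeros likewise govern the choice of dither in quantization (Schuchman, 1964). Making a signed measure positive by convolution goes back to Ruzsa & Székely (1983), and nonnegative deconvolution by a given coin appears in Metya & Mukherjee (2026). We use the saddle point method (Daniels, 1954) and the dispersive property of log-concave laws (Lewis & Thompson, 1981). Catalan's constant also arises in the conditioning of Fourier submatrices (Shah & Urschel, 2026), although we do not use that result.

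## 5 Conclusion

We determined how wide a fixed shape must be if it is to be calibrated with little or no deformation. The range where $\varepsilon\to0$ but $\log(1/\varepsilon)=O(\log\log K)$ remains open, as does the case of a template learned from the data. We make no claim about running time, pinball regret, or convergence of the predictions when drift stops.

## A Proofs

The $K$ coordinates of a prediction cut the line into $n$ *cells*, each open on the left.

### A.1 Preliminaries

*Proof of Proposition 1.* If $e^\varepsilon\Delta z_k<2$ for some $k$, a causal nature can always avoid $(Z_k^t,Z_{k+1}^t]$. Then $F_k^T=F_{k+1}^T$, and calibration fails. If $e^\varepsilon\Delta z_k>2$ for all $k$, the forecaster can place $[-1,1]$ inside any cell it chooses. Cycling through the cells gives calibration. □

*Proof of Lemma 1.* Consider $\int\sum_ku_ke_k(\pi,y)\,\mu(dy)$, where $\pi$ ranges over finite mixtures of the given distributions. It is affine in $\pi$ and in $\mu$, weakly continuous on the compact set of laws $\mu$, and zero at $\pi=\pi_\mu$. By the minimax theorem (Fan, 1953), step 2 is possible. Rounding $u$ to a fine finite net makes the choice measurable.

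Step 1 runs exponential weights on the $2K$ payoffs $\pm e_k$. Its regret bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.3) gives, after round $T$,
$$\max_k|E_k|\le\sum_{t\le T}1/t+O\big(\sqrt{T\log K}\big).$$
Since nature is blind, $F_k^T-\alpha_kT-E_k$ is a martingale with increments in $[-1,1]$. Azuma's inequality and a union bound give the error rate. Borel–Cantelli gives almost sure convergence. □

For the lower bounds, center the template so that $z_1=-W$ and $z_K=W$. Let $N(r)=\#\{k:z_k\le r\}/K$.

**Lemma 2.** *Let $z$ be $\varepsilon$-calibratable and $p\in(0,1)$. There is a random pair $(U,U')$ with $2e^{-\varepsilon}\le U'-U\le2e^\varepsilon$ and the following property. If an independent coin sets $R=U'$ with probability $p$ and $R=U$ otherwise, then $\sup_r|\Pr(R\le r)-N(r)|\le2/n$.*

*Proof.* Let the labels be i.i.d., equal to $1$ with probability $p$ and to $-1$ otherwise. By bounded convergence, some $T$ has $|\mathbb EF_k^T/T-\alpha_k|\le1/n$ for all $k$. Draw $t$ uniformly from $\{1,\dots,T\}$. Let $\psi$ be the piecewise linear map with $\psi(Z_k^t)=z_k$ and slope $1$ on the outer cells. Take $U=\psi(-1)$, $U'=\psi(1)$ and $R=\psi(Y^t)$.

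Then $\Pr(R\le z_k)=\mathbb EF_k^T/T$. If $N(r)=k/K$, monotonicity gives $\Pr(R\le r)\in[\frac{k-1}n,\frac{k+2}n]$, while $k/K\in[\frac kn,\frac{k+1}n]$. □

### A.2 Proof of Theorems 1 and 2

The proof has three parts. We evaluate $W^*$, derive the lower bound from subharmonicity, and build a template from the value function of (1).

#### Part 1: the stopping problem

Wald's identities give $\mathbb E|S_\tau|\le\frac{4G}\pi\mathbb E\tau$ and $\mathbb E|S_\tau|\le\frac\pi2\sqrt{\mathbb E\tau}$. Hence
$$\frac{4G}\pi W\le V(W,L)\le\frac{\pi^2W^2}{16L}+L,\tag{2}$$
with equality on the left if $L\ge4GW/\pi$.

The function $V(\cdot,L)$ is finite, convex and zero at $0$. By (2) it is strictly increasing and unbounded, so $W^*$ exists and is unique. Also $V$ is nonincreasing in $L$, and $V(\lambda W,\lambda L)=\lambda V(W,L)$. We have $W^*\le\log K$. Moreover $W^*\to\infty$, because $V(W^*,1)\ge\log K$ for large $K$. The equality case of (2) gives the formula for $L\ge\log K$.

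If $L=o(\log K)$, then (2) gives $W^*\ge(\frac4\pi-o(1))\sqrt{L\log K}$. So $r=\pi^2W^*/(8L)\to\infty$. Let $\tau$ be the exit time from $(-r,r)$. The overshoot has bounded second moment, since $\kappa(x)\asymp e^{-|x|}$. Wald's identity therefore gives $\mathbb E\tau=(1+o(1))4r^2/\pi^2$. Thus
$$\log K\ge W^*r-L\,\mathbb E\tau=(1-o(1))\frac{\pi^2(W^*)^2}{16L},$$
which proves the second formula.

#### Part 2: the lower bound

Let $z$ be $\varepsilon$-calibratable with half-width $W$. We may assume $\varepsilon\le1/4$ and $W\le\log K$. In this part $C$ denotes absolute constants. Put $P(s)=\sum_ke^{sz_k}$.

Fix $s=x\pm i\pi/2$. Apply Lemma 2 with $p$ defined by $pe^{2x}=1-p$, so that $pe^{2s}=-(1-p)$. Let $d=U'-U-2$, and note that $|d|\le3\varepsilon$. Then
$$\big|(1-p)e^{sU}+pe^{sU'}\big|=(1-p)e^{xU}|1-e^{sd}|\le3\varepsilon|s|\big((1-p)e^{xU}+pe^{xU'}\big),$$
where we used $|1-e^{sd}|\le|sd|(1+e^{xd})$.

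Let $g(r)=e^{sr}\,\mathbb I(|r|\le W+3)$. If $U$ or $U'$ lies outside $[-W-3,W+3]$, then $|R|>W$. This has probability at most $4/n$. Therefore
$$|\mathbb Eg(R)|\le3\varepsilon|s|\,\mathbb E|g(R)|+\tfrac4ne^{(W+3)|x|}.$$
Both $g$ and $|g|$ have total variation at most $C(1+W)e^{(W+3)|x|}$. By integration by parts, replacing the law of $R$ by $dN$ changes their means by at most $2/n$ times this variation. Multiplying by $K$ and using $|s|\le2e^{|x|}$ gives
$$|P(s)|\le3\varepsilon|s|P(x)+C(1+W)e^{(W+4)|x|}.$$

We use this bound when $|x|\le\log K$. Otherwise we use $|P(s)|\le Ke^{W|x|}\le e^{(W+1)|x|}$. Set
$$W'=W+4,\qquad L'=L-\log(12+6\log K),\qquad a=\log(2C(1+W))\ge0,$$
and let $v(x)=\log P(x)-a$. For all real $x$ we obtain
$$\log|P(x\pm i\pi/2)|-a\le\max\{W'|x|,\ v(x)-L'\}.$$

The function $\log|P|$ is subharmonic and is at most $\log K+W|\operatorname{Re}s|$. It is therefore bounded by its Poisson integral in the strip $|\operatorname{Im}s|<\pi/2$. The map $s\mapsto e^s$ shows that harmonic measure from $0$ has density $\kappa/2$ on each boundary line. Hence
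$$v(x)\le\mathbb E\max\{W'|x+X_1|,\ v(x+X_1)-L'\}.\tag{3}$$

Let $\tau$ be the first $j\ge1$ with $W'|S_j|\ge v(S_j)-L'$. Since $v(x)\le\log K+W|x|$, this condition holds once $|S_j|\ge\log K$. So $\tau<\infty$ almost surely. Iterating (3) up to time $\min(\tau,j)$ gives
$$v(0)\le V(W',L')+\Pr(\tau>j)\log K.$$
Letting $j\to\infty$, we find $V(W',L')\ge\log K-O(\log\log K)$.

Fix $\delta\in(0,1)$. For large $K$ we have $L'\ge(1-\delta)L$, so
$$V(W',(1-\delta)L)\ge(1-\delta)\log K=V\big((1-\delta)W^*,(1-\delta)L\big).$$
Thus $W+4\ge(1-\delta)W^*$, as required.

#### Part 3: the upper bound

Fix $\lambda>1$. We construct an $\varepsilon$-calibratable template of half-width at most $W:=\lambda W^*$ for all large $K$. Choose $\delta\in(0,1/16)$ so small that
$$\lambda(1-3\delta)>1\quad\text{and}\quad\lambda(1-\delta')>1,\qquad\text{where }\delta'=10\delta\big(1+\log(2/\delta)\big).$$
Constants may now depend on $\lambda$ and $\delta$. All estimates are uniform in the label law $\mu$ and the position $r$.

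Put $\Lambda=\lambda L$ and
$$f(x)=\sup_{\tau\ge1}\mathbb E\big[W|x+S_\tau|-\Lambda(\tau-1)\big].$$
This function is even, convex, $W$-Lipschitz and at least $W|x|$. Also $f(0)=\lambda\log K\ge W$. Bellman's equation reads
$$f=\kappa*\varphi,\qquad\varphi(x)=\max\{W|x|,\ f(x)-\Lambda\}.$$
In particular, $f$ extends analytically to $|\operatorname{Im}s|<\pi/2$. Define
$$\gamma(x)=f(x)-\varphi(x)=\min\{f(x)-W|x|,\ \Lambda\}.$$
This is nonincreasing in $|x|$, and $\Gamma:=\gamma(0)=\min\{f(0),\Lambda\}\to\infty$.

**Lemma 3.** *There are $\theta\in(0,\pi/2)$, depending only on $\delta$, and $0\le x_0<x_1\le x_0+\log(2/\delta)$ such that:*

1. *For $|\xi|\le\theta$, we have $\operatorname{Re}f''(x+i\xi)\ge f''(x)\cos\theta$ and $f''(x+i\xi)=(1+O(|\xi|))f''(x)$.*
2. *$\operatorname{Re}f(x\pm i\theta)\le\varphi(x)+\delta\gamma(x)$ for all real $x$.*
3. *$\varphi(x)=W|x|$ for $|x|\ge x_0$. If $x_0>0$, then $\gamma=\Gamma=\Lambda$ on $[-x_0,x_0]$.*
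4. *On $[-x_1,x_1]$, we have $\gamma\ge2\delta\Gamma$ and $\delta\Gamma\le f''\le\Gamma$.*
5. *With $r_1=f'(x_1)$, we have $W/2\le r_1\le W$, $x_1=o(W)$ and $f(x_1)-x_1r_1\le\delta'f(0)$.*

For $|r|\le r_1$, let $x(r)=(f')^{-1}(r)$. Let $c(r)$ be the point of $[-x_0,x_0]$ nearest to $x(r)$, and put
$$m(r)=\exp\big(f(x(r))-r\,x(r)\big).$$
Then $(\log m)'=-x(r)$, so $m$ decreases in $|r|$. By item 4, $x(r)$ is $1$-Lipschitz for large $K$.

For a law $\mu$ on $[-1,1]$, let $M_\mu(s)=\int e^{sy}\mu(dy)$. For real $u,u'$ and $|\xi|\le\theta$,
$$\operatorname{Re}M_\mu(u+i\xi)\ge M_\mu(u)\cos\theta,\qquad\Big|\frac{M_\mu(u+i\xi)}{M_\mu(u)}-1\Big|\le|\xi|,\qquad\frac{M_\mu(u)}{M_\mu(u')}\le e^{|u-u'|}.\tag{4}$$
So we may define the truncated inverse Laplace transforms
$$J_\mu(u,r)=\int_{-\theta}^{\theta}\frac{e^{f(u+i\xi)-(u+i\xi)r}}{M_\mu(u+i\xi)}\,d\xi,\qquad h_\mu(r)=J_\mu(c(r),r).$$
They are real by conjugate symmetry. When $\mu$ is the point mass at $0$, we write them as $J_0$ and $\nu$. After normalization, $\nu$ will give the template and $h_\mu$ the random translation.

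Let $b=r_1-1$ and $\rho=e^{-(1-2\delta)\Lambda}$.

**Lemma 4.**

- *(a) For $|r|\le r_1$,*
$$h_\mu(r)=(1+o(1))\sqrt{\frac{2\pi}{f''(x(r))}}\ \frac{m(r)}{M_\mu(x(r))}.$$
*In particular, $h_\mu>0$ and $\nu\asymp m/\sqrt\Gamma$.*
- *(b) For $|r|\le b$, we have $q_\mu(r):=\int h_\mu(r-y)\,\mu(dy)=(1+O(\rho))\nu(r)$.*
- *(c) For $|r|\le b$ and $|y|\le1/W$, we have $\nu(r-y)=(1+O(\rho+W|y|))\nu(r)$.*

We finish the construction and then prove the two lemmas.

**The template and its strain.** Let $\bar\nu$ and $\bar q$ be $\nu$ and $q_\mu$, normalized to probability densities on $[-b,b]$. Let $z_k$ and $\zeta_k$ be their respective quantiles at level $(k-1)/(K-1)$, with $z_1=\zeta_1=-b$ and $z_K=\zeta_K=b$. The template $z$ does not depend on $\mu$, and its half-width is $b\le W$.

If $\varepsilon=0$, then $\rho=0$ and $\zeta=z$. Otherwise $\rho W^2=o(\varepsilon)$, because $W=O(\log K)$, $L/\log\log K\to\infty$ and $\lambda(1-3\delta)>1$.

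Let $\psi$ be the increasing map that carries $\bar q$ to $\bar\nu$. For $r\ge0$, parts (a) and (b) and the monotonicity of $m$ give
$$\Big|\int_r^{\psi(r)}\bar\nu\Big|=\Big|\int_r^b(\bar\nu-\bar q)\Big|\le C\rho W\bar\nu(r).$$
The same bound holds for $r\le0$, using the left tail. By (c), $\bar\nu\ge\bar\nu(r)/2$ within distance $1/(CW)$ of $r$. Since $\rho W^2\to0$, it follows that $|\psi(r)-r|=O(\rho W)$. Using (b) and (c) again,
$$\psi'(r)=\bar q(r)/\bar\nu(\psi(r))=1+O(\rho W^2).$$
As $\psi(\zeta_k)=z_k$, every translate of $\zeta$ has strain at most $\varepsilon$.

**The random translation.** Let $H$ be the measure with density $h_\mu$ on $[-r_1,r_1]$. On $[-b,b]$, the convolution $H*\mu$ has density $q_\mu$. Let $A$ be its mass there. Since $m\ge e^{f(0)-1}$ on $[-1,1]$, we have $A\ge K^{\lambda-o(1)}$.

By (a), (4) and item 5, the mass of $H*\mu$ outside $[-b,b]$ is at most
$$H(\{|r|\ge r_1-2\})\le C\,m(r_1)e^{3x_1}\le K^{\lambda\delta'+o(1)}\le\frac{A}{K-1}.$$

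Multiply $H$ by $(K-1)/(nA)$. Now $H*\mu$ gives mass exactly $1/n$ to each bounded cell of $\zeta$, and at most $1/n$ to each outer cell. Add atoms to $H$ at $\pm(b+2)$ to bring both outer masses up to $1/n$. This makes $H$ a probability measure.

Let $\pi_\mu$ be the law of $(\zeta_k-R)_k$ with $R\sim H$. For independent $Y\sim\mu$, we have $\Pr(Y\le\zeta_k-R)=\alpha_k$. Each $e_k(\pi_\mu,\cdot)$ is continuous on $[-1,1]$, since the two atoms contribute constants there. Lemma 1 gives $w(K,\varepsilon)\le\lambda W^*$. Since $\lambda>1$ was arbitrary, it remains only to prove Lemmas 3 and 4.

*Proof of Lemma 3.* The function $\varphi$ is convex, and $\varphi''$ is a positive measure of mass $2W$. We have $f''(s)=\int\kappa(s-u)\,\varphi''(du)$ and
$$\kappa(x+i\xi)=\frac{\kappa(x)}{\cos\xi+i\tanh x\,\sin\xi}.$$
This proves item 1 for any fixed $\theta<\pi/2$. It also gives
$$f''(x)\cos\xi\le\operatorname{Re}f''(x+i\xi)\le f''(x)/\cos\xi.\tag{5}$$
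By Taylor's formula,
$$f(x)-\operatorname{Re}f(x+i\theta)=\int_0^\theta(\theta-\xi)\operatorname{Re}f''(x+i\xi)\,d\xi.$$
As $\theta\uparrow\pi/2$, the Poisson kernel $\operatorname{Re}\kappa(\cdot+i\theta)$ concentrates at $0$, so the left side tends to $\gamma(x)$. Since $\int_0^{\pi/2}u\sin u\,du=1$ and $\int_0^{\pi/2}(u/\sin u)\,du=2G<2$, inequality (5) yields
$$f''\le\gamma\le2f''.\tag{6}$$
Subtracting the formula at $\theta$ from its limit gives
$$\operatorname{Re}f(x+i\theta)-\varphi(x)\le f''(x)\int_0^{\pi/2}\frac{\min\{\pi/2-\theta,\ u\}}{\sin u}\,du.$$
The integral is at most $\delta$ when $\theta$ is close to $\pi/2$. With (6), this proves item 2.

Because $f''$ is positive and integrable, (6) shows that the monotone function $\gamma$ is positive and tends to $0$. Let $x_0$ be the largest point with $\gamma(x_0)=\Gamma$, and choose $x_1>x_0$ with $\gamma(x_1)=2\delta\Gamma$. Item 3 holds because $f(x)-Wx$ is strictly decreasing. Item 4 follows from (6).

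By item 3, $\varphi''$ is supported on $[-x_0,x_0]$. Hence $f''(x+u)\le2e^{-u}f''(x)$ for $x\ge x_0$ and $u\ge0$. Together with item 4, this gives $x_1-x_0\le\log(2/\delta)$. It also gives
$$W-r_1=\int_{x_1}^\infty f''\le2f''(x_1)\le4\delta\Gamma.$$
By (6), $\Gamma\le2f''(0)\le2W$ and $x_0\Gamma/2\le f'(x_0)\le W$. So $r_1\ge W/2$ and $x_1\Gamma\le2W(1+\log(2/\delta))$. In particular, $x_1=o(W)$. Finally,
$$f(x_1)-x_1r_1=\gamma(x_1)+x_1(W-r_1)\le2\delta\Gamma+4\delta x_1\Gamma\le\delta'f(0).\qquad\square$$

*Proof of Lemma 4.* Cauchy's theorem on a rectangle, together with (4), gives for $u_1\le u_2$
$$|J_\mu(u_1,r)-J_\mu(u_2,r)|\le\frac2{\cos\theta}\int_{u_1}^{u_2}\frac{e^{\operatorname{Re}f(u+i\theta)-ur}}{M_\mu(u)}\,du.\tag{7}$$
Throughout, write $x=x(r)$.

(a) Since $f'(x)=r$, the numerator in $J_\mu(x,r)$ equals
$$m(r)\exp\Big(-\int_0^\xi(\xi-u)f''(x+iu)\,du\Big).$$
By item 1, its modulus is at most $m(r)\exp(-\frac12f''(x)\xi^2\cos\theta)$. Rescale $\xi$ by $\sqrt{f''(x)}$, which tends to infinity by item 4. Item 1, (4) and dominated convergence then give the claimed asymptotic for $J_\mu(x,r)$.

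It remains to move from $x$ to $c(r)$ when they differ, say $x>x_0$. For $u\in[x_0,x]$, items 2–4 give
$$\operatorname{Re}f(u+i\theta)-ur\le(W-r)x+\delta\Gamma=\log m(r)-\gamma(x)+\delta\Gamma\le\log m(r)-\delta\Gamma.$$
Since $x-x_0\le\log(2/\delta)$, inequalities (4) and (7) bound the change by $Cm(r)e^{-\delta\Gamma}/M_\mu(x)$. This is negligible, because $\sqrt\Gamma e^{-\delta\Gamma}\to0$.

(b) By the definition of $M_\mu$,
$$\int J_\mu(c(r),r-y)\,\mu(dy)=J_0(c(r),r)=\nu(r).$$
It therefore suffices to prove, for every $y\in[-1,1]$,
$$|h_\mu(r-y)-J_\mu(c(r),r-y)|\le C\rho\,\nu(r)\,\frac{e^{xy}}{M_\mu(x)}.\tag{8}$$
The left side vanishes if $c(r-y)=c(r)$, which always holds when $x_0=0$.

Otherwise, every $u$ between $c(r)$ and $c(r-y)$ lies in $[-x_0,x_0]$ and between $x$ and $x(r-y)$. Thus $|u-x|\le1$ and $|f'(u)-r|\le1$, so $f(u)-ur\le\log m(r)+1$. By items 2 and 3 and (4),
$$\frac{e^{\operatorname{Re}f(u+i\theta)-u(r-y)}}{M_\mu(u)}\le C\,m(r)\,e^{-(1-\delta)\Lambda}\,\frac{e^{xy}}{M_\mu(x)}.$$
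Now (7) and $m\le C\sqrt\Lambda\,\nu$ give (8).

(c) Apply (8) to the point mass at $0$. It gives $\nu(r-y)=J_0(c(r),r-y)+O(\rho\nu(r))$. The difference $J_0(c(r),r-y)-\nu(r)$ is the integral defining $\nu(r)$ with an extra factor $e^{sy}-1$, where $s$ is the variable of integration.

Deform the contour as in (a). On the new contour $|s|\le x_1+2\le W$, so the extra factor is $O(W|y|)$. By the estimates in (a), the modulus of the rest of the integrand has integral $O(\nu(r))$. □

### A.3 Proof of Theorem 3

**Lower bound.** The conclusion of Lemma 2 is preserved under reflection, so we may assume $N(0)\ge1/2$. Put $a=2e^\varepsilon$, $b=2e^{-\varepsilon}$ and $N^+=N+2/n$. In Lemma 2,
$$\Pr(U\le r)\le\Pr(U'\le r+a)\le\frac{N^+(r+a)}p,\qquad\Pr(U'\le r)\le\Pr(U\le r-b)\le\frac{N^+(r-b)}{1-p}.$$
Therefore, for every $p\in(0,1)$,
$$N^+(r)-\frac4n\le\frac{1-p}pN^+(r+a)+\frac p{1-p}N^+(r-b).$$
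Optimizing over $p$ and using $N^+\ge2/n$ gives $N^+(r)\le4\sqrt{N^+(r+a)N^+(r-b)}$. So the function $\ell=\log(2/N^+)\ge0$ satisfies
$$\tfrac12\ell(r+a)+\tfrac12\ell(r-b)\le\ell(r)+\log4.\tag{9}$$
Also $\ell(0)\le\log4$, and $\ell(r)=\log n$ for $r<-W$.

Run a walk from $0$ with equally likely steps $+a$ and $-b$ until it leaves $[-W-1,W+1]$. Let $\tau$ be the exit time and $Q$ the probability of leaving on the left. The drift is $2\sinh\varepsilon\ge2\varepsilon$, so $\mathbb E\tau\le(W+4)/(2\varepsilon)$.

Let $c=\varepsilon e^\varepsilon$ and $u=2c\cosh\varepsilon\le3\varepsilon$. A step $D$ satisfies
$$\mathbb Ee^{-cD}=e^{-2c\sinh\varepsilon}\cosh u\ge1.$$
Indeed, $\log\cosh u\ge\frac{u^2}2(1-\frac{u^2}6)$, while $e^\varepsilon(1-u^2/6)\ge1$ and $\varepsilon\cosh\varepsilon\ge\sinh\varepsilon$. Optional stopping gives $1\le Qe^{c(W+3)}+e^{-c}$.

Optional stopping in (9) gives $Q\log n\le(1+\mathbb E\tau)\log4$. Combining these bounds,
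$$(1-e^{-c})\,e^{-c(W+3)}\log n\le\Big(1+\frac{W+4}{2\varepsilon}\Big)\log4.$$
Hence $W\ge(1-o(1))\,c^{-1}\log\log K$.

**Upper bound.** Now let $c=\varepsilon e^{-\varepsilon}$. Let $\Phi$ be the symmetric distribution function with
$$1-\Phi(r)=\tfrac12\exp(1-e^{cr}),\qquad r\ge0.$$
Its density $\nu(r)=\frac c2\exp(c|r|+1-e^{c|r|})$ is log-concave. Its hazard rate $h=\nu/(1-\Phi)$ equals $ce^{cr}$ for $r\ge0$. On $[-1,0]$,
$$0\le(\log h)'=(\log\nu)'+h\le c(e^c-1)+c\le\varepsilon.$$
So $\log h$ is $\varepsilon$-Lipschitz on $[-1,\infty)$.

Given $\mu$, let $q=\mu*\nu$, and let $\psi$ be the increasing map carrying $q$ to $\nu$. Then $|\psi(r)-r|\le1$ and $\psi'(r)=q(r)/\nu(\psi(r))$. Log-concavity makes $\nu\circ\Phi^{-1}$ concave, so Jensen's inequality gives $\psi'\le1$.

The derivative $\psi'(r)$ also equals the hazard rate of $q$ at $r$ divided by $h(\psi(r))$. That hazard rate is a weighted average of the values $h(r-y)$ with $|y|\le1$. Thus $\psi'(r)\ge e^{-2\varepsilon}$ for $r\ge0$, and by reflection for all $r$.

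Take $z_k=e^\varepsilon\Phi^{-1}(\alpha_k)$, and let $\zeta_k$ be the $\alpha_k$-quantile of $q$. The bounds on $\psi'$ show that $\zeta$ has strain at most $\varepsilon$. The law of $(\zeta_k-R)_k$ with $R\sim\nu$ satisfies the hypotheses of Lemma 1. The half-width of $z$ is $e^{2\varepsilon}\varepsilon^{-1}\log(1+\log(n/2))$. □

### A.4 Proof of Proposition 2

Let $\nu$ be the probability density proportional to the square of
$$\frac{r-\sin r}{r^3}=\frac12\int_0^1(1-u)^2\cos(ru)\,du.$$
Then $\nu(r)\asymp(1+|r|)^{-4}$, and the Fourier transform $\hat\nu$ vanishes outside $[-2,2]$. Fix a smooth even function $\chi$ that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$.

As $b\to0$, we have $\hat\mu\to1$ in $C^6([-3,3])$, uniformly over laws $\mu$ on $[-b,b]$. So the real function $g_\mu$ with Fourier transform $\chi\cdot(1/\hat\mu-1)$ satisfies $|g_\mu(r)|\le o(1)(1+|r|)^{-6}$. Since $\nu(r-u)\le C(1+|u|)^4\nu(r)$, there is an absolute $b>0$ for which $|g_\mu*\nu|\le\nu/2$ for all such $\mu$.

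The function $h_\mu=\nu+g_\mu*\nu$ is then a probability density, and taking Fourier transforms shows that $\mu*h_\mu=\nu$. Dilate by $1/b$, so that this holds for all laws on $[-1,1]$. Let $z_k$ be the $\alpha_k$-quantile of the dilated $\nu$. Lemma 1 applies with strain $0$ to the predictions $(z_k-R)_k$, where $R$ has the dilated density $h_\mu$.

Finally, compare each $|z_k|$ with the adjacent cell on the side away from $0$. By symmetry,
$$\frac1K\sum_k|z_k-z_{K+1-k}|=\frac2K\sum_k|z_k|\le\frac4b\int|r|\,\nu(r)\,dr,$$
which is an absolute constant. □
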